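# A Sharp Sample Threshold for Local Dictionary Recovery via $\ell^4$-Norm Maximization over the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples are needed before the $\ell^4$-objective of Zhai et al. (2020) has a local maximizer near the true $n\times n$ orthogonal dictionary. Their analysis uses on the order of $n^2\ln n$ samples. We prove that, under the Bernoulli-Gaussian model with sparsity level $\theta$, there is a sharp threshold at
$$p_\star=\frac{9}{2(1-\theta)}\,n\ln n .$$
Above the threshold, the unmodified matching, stretching, and projection (MSP) algorithm converges from a noisy warm start to an accurate local maximizer. We compute its limiting error and linear rate exactly. At any fixed fraction of $p_\star$, there is no local maximizer within a constant operator-norm distance of the dictionary. The lower bound therefore holds for every initialization and every method that returns a local maximizer. The transition is caused by the largest sparse coefficients, whose fitted values must solve a scalar cubic equation that loses its stable root at $p_\star$.

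**Keywords:** sparse dictionary learning, $\ell^4$-norm maximization, orthogonal group, phase transition, measure concentration

## 1. Introduction and Overview

### 1.1 Motivation

Suppose we observe $Y=D_oX_o$, where $D_o\in\mathsf O(n)$ is an unknown dictionary and $X_o\in\mathbb R^{n\times p}$ has i.i.d. $\mathrm{BG}(\theta)$ entries. That is, each entry is standard normal with probability $\theta$ and zero otherwise. Zhai et al. (2020) proposed to estimate $D_o^*$, up to a signed permutation, by solving
$$\max_A\ \|AY\|_4^4,\quad\text{subject to}\quad A\in\mathsf O(n).\tag{1}$$
Their MSP algorithm is
$$A_{t+1}=\mathcal P\big[(A_tY)^{\circ3}Y^*\big],\tag{2}$$
where $\mathcal P$ takes the orthogonal polar factor. Their guarantee for global maximizers asks for $p=\Omega(\theta n^2\ln n/\varepsilon^2)$ samples, an order they regard as nearly minimal. The gradient bound that links (2) to a deterministic iteration asks for the same number.

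A quadratic sample size is natural for global maximizers. A row of $A$ aligned with a single sample collects about $\theta^2n^2$ from that sample, while a true atom gains only $O(p)$. But MSP is a local method, and an accurate local maximizer may survive long after it stops being global. The question for the method is therefore this: *how far can $p$ be lowered before (1) has no accurate local maximizer at all?*

### 1.2 Our Approach and Connection to Prior Works

We begin with a heuristic. Scale the coefficients to unit variance, and let $\kappa=3(1-\theta)/\theta$ be their excess kurtosis. A fitted coefficient $z$ pulls its atom toward its own sample with force $z^3$, and this in turn increases $z$. Balancing the pull against the curvature of the population objective gives
$$z-\gamma z^3\approx x,\qquad \gamma=\frac{n}{2\kappa p},\tag{3}$$
where $x$ is the true coefficient. A stable root exists only when $x^2<4/(27\gamma)$. The largest of the $np$ coefficients has $x^2\approx4\ln n/\theta$, and equating the two values gives $p_\star$.

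Two difficulties separate this from a proof. Above the threshold, the empirical Hessian does not converge to its mean, even at the ground truth. We instead show that the iterates are Lipschitz functions of the data and apply concentration to the residual of (3). Below the threshold, the coefficients that are too large are outnumbered by nearly critical ones, whose joint effect could conceivably compensate. We exclude this with a dual certificate.

#### 1.2.1 Dictionary Learning

Shen et al. (2020) extend the global guarantees to other exponents. They also show that the population iteration on the sphere contracts asymptotically by the factor $\theta$. Boumal (2024) and Jin (2026) prove that signed permutations are the only local maximizers of $\|W\|_4^4$ on $\mathsf O(n)$, which settles the population landscape. These results do not address nearly linear sample sizes.

#### 1.2.2 Independent Component Analysis

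MSP is closely related to FastICA (Hyvärinen and Oja, 1997), whose tendency to overfit single samples is well known (Särelä and Vigário, 2003). The closest lower bound to ours is due to Auddy and Yuan (2023), who show that the *global* maximizer of sample kurtosis on the sphere is inconsistent for $p\ll n^2$. They reach linear sample complexity with a different, robust estimator of prohibitive computational cost. Ricci et al. (2025) study FastICA from a random start. We keep the original objective and treat all its local maximizers near the truth.

#### 1.2.3 Nonconvex Empirical Risk

Mei et al. (2018) transfer population landscapes to samples of size $n\log n$, under tail assumptions that a quartic loss violates. Ma et al. (2020) show in other problems that iterates can stay well behaved without uniform convergence. Equation (3) is an analogue of the leave-one-out proximal identity of El Karoui et al. (2013); see also Asgari et al. (2025) and Montanari and Saeed (2026). Those proximal analyses concern a fixed number of parameter vectors. Here $n$ vectors are coupled by orthogonality, and extreme coefficients decide the outcome. To our knowledge, neither the order nor the constant of the local threshold for (1) was known.

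### 1.3 Main Results

Throughout, $\theta\in(0,1)$ is fixed, $n\to\infty$, $p\le n^4$, and
$$\frac{(1-\theta)\,p}{n\ln n}\to\lambda\in(0,\infty].$$

#### 1.3.1 Convergence above the Threshold

**Theorem 1 (Local Convergence, informal version of Theorem 8).** *If $\lambda>9/2$, then with high probability MSP converges linearly from a constant-size Gaussian perturbation of the truth. Its limit is a strict local maximizer $\hat A$ with*
$$\frac1n\|\hat A-D_o^*\|_F^2=(1+o(1))\,\frac{n}{3(1-\theta)^2p}.$$

#### 1.3.2 A Matching Lower Bound

**Theorem 2 (Nonexistence, informal version of Theorem 11).** *If $0<\lambda<9/2$, then with high probability (1) has no local maximizer within a constant operator-norm distance of any signed permutation of $D_o^*$.*

#### 1.3.3 Observations and Implications

For local convergence, the sample size in Zhai et al. (2020) can thus be reduced by a factor of order $n$, and the resulting constant cannot be improved. The cubic rate of their deterministic iteration does not carry over to data. The local contraction factor is $\theta+(1-\theta)r$, where $r(3-r)^2=18/\lambda$. It rises from $\theta$ at $\lambda=\infty$ to $1$ at the threshold.

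### 1.4 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and largest-entry norms. We put $\operatorname{skew}B=(B-B^*)/2$, and $\mathsf{SP}(n)$ is the signed permutation group. The columns of $X$ are $x_a$, and $X_I$ is a column submatrix.

The letters $e,f,g$ denote positions $(i,a)\in[n]\times[p]$. The standard basis elements are $\mathbf 1_i$ and $\mathbf 1_e$, and $P_S$ keeps the entries in $S$. A *line* is a row or a column. Scalar functions act entrywise.

Constants $C$ may depend on $\theta,\lambda$ and on the fixed parameters $\rho,\varepsilon$ below. They do not depend on $n$ or on the small radius $\delta$. Terms $o(1)$ are uniform over indices and iterates, and are absorbed into $O(\delta)$ when $\delta$ is fixed. Matrix error terms are in Frobenius norm unless stated otherwise. "With high probability" (w.h.p.) means with probability $1-o(1)$.

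### 1.5 Organization of this Paper

Section 2 analyzes a clipped iteration. Sections 3 and 4 treat the two sides of the threshold, and Section 5 compares the error formula with published experiments. All proofs are in the appendices.

## 2. Key Analysis

### 2.1 Normalization and Optimality Conditions

Let $X$ be $X_o$ scaled to unit entry variance. We also allow a *truncated model*, in which entries of $X_o$ exceeding a level $b_n\to\infty$ in modulus are set to zero before scaling. In either model, put
$$\mu=\mathbb Ex_e^4\to\frac3\theta,\qquad \kappa=\mu-3,\qquad \ell=\sqrt{p/n},\qquad \gamma=\frac1{2\kappa\ell^2},\qquad T=\ell^{1/5}.$$
The map $z\mapsto z-\gamma z^3$ increases on $[-z_c,z_c]$, where $z_c=(3\gamma)^{-1/2}$. Its value at $z_c$ is $x_c=2z_c/3$. We have
$$x_c^2=(1+o(1))\frac{8(1-\theta)p}{9\theta n},\qquad |z-\gamma z^3|\le x_c\ \text{ for }|z|\le2z_c.\tag{4}$$

Write $W=AD_o$ and $Z=WX$. Call $W$ a *second-order critical point* for $X$ if $\Lambda=\frac1pZ^{\circ3}Z^*$ is symmetric and
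$$\frac3p\sum_ez_e^2(KZ)_e^2\le\langle\Lambda,KK^*\rangle\quad\text{for all skew }K.\tag{5}$$
Differentiating along $e^{tK}W$ shows that every local maximizer is such a point.

### 2.2 Concentration Properties of the Data

Let $k=\lfloor n/\ln^6n\rfloor$. A set of positions is *sparse* if it has at most $k$ elements in each line. It is *thin* if it has at most $n/T+3k$ elements in each row. Let $\varphi$ be the odd function with $\varphi'(z)=3\min(z^2,T^2)$.

**Lemma 3 (Regularity of the Data).** *With high probability $X$ is regular, meaning that the following hold.*

*(a) $\|X\|_\infty\le C\sqrt{\ln n}$, $\ \|x_a\|^2=(1+o(1))n$ for all $a$, and $\|X_I\|^2\le Cn+C|I|\ln(ep/|I|)$ for all $I$.*

*(b) $\displaystyle\sup_{\|w\|\le1}\Big\|\frac1p\sum_a\varphi'(\langle w,x_a\rangle)x_ax_a^*-3\,\mathbb E\langle w,x_1\rangle^2x_1x_1^*\Big\|=o(1)$.*

*(c) $\|\operatorname{skew}(UX^*)\|_F^2=(1+o(1))\frac n2\|U\|_F^2$ for all $U$ supported on a union of three sparse sets.*

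*(d) If $\lambda<\infty$, then $\sum_a(x_a^*Bx_a-\operatorname{tr}B)^2\le Cn^2\|B\|_F^2$ for all symmetric $B$.*

**Proof.** See A.1.

By (a), $\|X\|\le C\sqrt p$. Also, for any unit $w$, at most $Cn/T^2$ columns satisfy $|\langle w,x_a\rangle|>T$, because a set $I$ of such columns has $T^2|I|\le\|X_I\|^2$. Finally, each row $I$ of a thin set $S$ has $\|X_I\|^2\le Cn$, so
$$\|P_S(EX)\|_F\le C\sqrt n\|E\|_F,\qquad\|(P_SU)X^*\|_F\le C\sqrt n\|U\|_F.\tag{6}$$

Let $\Gamma$ be an independent $n\times n$ standard Gaussian matrix, and let $\omega=(X,\Gamma)$ carry the Frobenius metric. Its law is invariant under $\omega\mapsto(PXQ,P\Gamma P^*)$ for signed permutations $P,Q$. A matrix function $F(\omega)$ is *equivariant* if it transforms into $PFP^*$ or $PFQ$, according to its shape.

**Lemma 4 (Concentration on Invariant Events).** *Let $\mathcal E$ be an invariant event of probability at least $1/2$, and let $F$ be $h$-Lipschitz on $\mathcal E$.*

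*(a) If $F$ is real, then $\mathbb P(\mathcal E,\ |F-\mathbb E[F\mid\mathcal E]|>t)\le Ce^{-t^2/(Ch^2)}$.*

*(b) Suppose $F$ is equivariant and $\|F\|_F\le b\sqrt n$ on $\mathcal E$. Then $\mathbb E[\|u^*F\|\mid\mathcal E]\le b\|u\|$ for every $u$, and $\mathbb P(\mathcal E,\ \|F\|>C(b+h\sqrt n))\le e^{-n}$.*

**Proof.** See A.2.

### 2.3 A Clipped Iteration

Fix $\rho,\varepsilon\in(0,1)$ and set $M=\sqrt\rho\,z_c$. Let $\psi$ be the odd function with $\psi'(z)=3\min(z^2,M^2)$, and let $\chi=\psi-\varphi$. Then $\chi$ vanishes on $[-T,T]$ and $0\le\gamma\chi'\le\rho$. Consider
$$W_0=\mathcal P(I+\sigma\Gamma/\sqrt n),\qquad W_{t+1}=\mathcal P(G_t),\qquad G_t=\tfrac1p\psi(W_tX)X^*.$$
This coincides with MSP as long as $\|W_tX\|_\infty\le M$.

**Proposition 5 (Fixed Point of the Clipped Iteration).** *There are $\sigma_0>0$ and $q<1$ such that, for each fixed $\sigma\in[0,\sigma_0]$, the following holds on an invariant event of probability $1-o(1)$. The iterates converge to a fixed point $\hat W$, with $\|W_t-\hat W\|_F\le C\sqrt n\,q^t$. Put $\hat Z=\hat WX$ and $\hat\Lambda=\frac1p\psi(\hat Z)\hat Z^*$. Then:*

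*(a) $\hat\Lambda$ is symmetric and $\|\hat W-I\|+\|\hat\Lambda-\mu I\|=o(1)$. Both matrices are $C/\sqrt n$-Lipschitz in $\omega$.*

*(b) The set $S_0=\{e:|\hat z_e|>T\}$ is sparse, $\|\varphi(\hat Z)\|\le CT^2\sqrt p$, and $\|\chi(\hat Z)\|=o(\sqrt n)$.*

*(c) $\|\hat Z-\gamma\psi(\hat Z)-X\|_\infty=o(\ell)$.*

*(d) If $\|X\|_\infty\le(1-\varepsilon/2)(M-\gamma M^3)$, then $\|W_tX\|_\infty\le M$ for all $t$.*

**Proof.** See A.3.

## 3. Analysis of the MSP Algorithm

### 3.1 Curvature at the Fixed Point

In Sections 3.1 and 3.2, we work on the events of Lemma 3 and Proposition 5, and assume $\|\hat Z\|_\infty\le M$. Let $d$ denote entrywise multiplication by $d_e=3\gamma\hat z_e^2\le\rho$. For skew $K$, define
$$\mathcal BK=\sqrt{2/n}\,K\hat Z,\qquad\mathcal LK=\tfrac12(\hat\Lambda K+K\hat\Lambda),$$
$$\mathcal H=\kappa^{-1}\mathcal L-\mathcal B^*d\,\mathcal B,\qquad\mathcal R=\mathcal B\mathcal H^{-1}\mathcal B^*.$$
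Here $\mathcal B^*U=\sqrt{2/n}\operatorname{skew}(U\hat Z^*)$ and $\|\mathcal B\|\le C\ell$. The operator $\mathcal H$ is a positive multiple of the negative Riemannian Hessian. The operator $\mathcal R$ gives the response of the fitted coefficients to a force.

**Lemma 6 (Hessian and Response).** *The smallest eigenvalue of $\mathcal H$ is $1-\max_ed_e+o(1)$. If $S$ is the union of $S_0$ and any sparse set, then*
$$\|P_S\mathcal RP_S-P_S(1-d)^{-1}\|=o(1).$$

**Proof.** See B.1.

### 3.2 Comparison with Other Critical Points

The next lemma controls all nearby second-order critical points, including degenerate ones. It also allows the data to change.

**Lemma 7 (Comparison).** *Let $\lambda<\infty$. There is $\delta>0$ with the following property. Let $X^\sharp=X+L$ be a $(1+o(1))$-multiple of a regular matrix. Let $W$ be a second-order critical point for $X^\sharp$ with $\|W-I\|\le\delta$, and put $Z=WX^\sharp$. Then*
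$$\|W-\hat W\|_F\le C\|L\|_F/\sqrt n,\qquad\|Z^{\circ3}-\hat Z^{\circ3}\|_F\le C\ell^2\|L\|_F.$$
*Moreover, there are $b_i,b'_a\ge0$ with $\sum_ib_i^2+\sum_ab_a'^2\le C\|L\|_F^2/n$ such that*
$$|z_{ia}|>2z_c\ \Longrightarrow\ z_{ia}^2\le C\ell^2(b_i+b_a').\tag{7}$$

**Proof.** See B.2.

### 3.3 Convergence Analysis

**Theorem 8 (Local Convergence above the Threshold).** *Let $\lambda>9/2$. There are $\sigma_0,\delta>0$ and $q<1$ such that, for each fixed $\sigma\in[0,\sigma_0]$, the following holds w.h.p. MSP started at $A_0=\mathcal P(D_o^*+\sigma\Gamma/\sqrt n)$ converges to a strict local maximizer $\hat A$ of (1), with $\|A_t-\hat A\|_F\le C\sqrt n\,q^t$. Furthermore:*

*(a) $\|\hat A-D_o^*\|=o(1)$, and*
$$\frac1n\|\hat A-D_o^*\|_F^2=\frac{(1+o(1))\,n}{3(1-\theta)^2p},\qquad1-\frac1n\|\hat AD_o\|_4^4=\frac{(2+o(1))\,n}{3(1-\theta)^2p}.$$

*(b) The derivative of the MSP map at $\hat A$ has spectral radius $\theta+(1-\theta)r+o(1)$, where $r\in[0,1)$ solves $r(3-r)^2=18/\lambda$.*

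*(c) If $\lambda<\infty$, then $\hat A$ is the only second-order critical point with $\|A-D_o^*\|\le\delta$.*

**Proof.** See B.3.

## 4. Nonexistence of Accurate Local Maximizers

Now let $0<\lambda<9/2$. Put $\beta=4\lambda/9<2$ and $\nu=\min(\beta,1)/6$. Fix $0<\varepsilon\le\nu/9$ with $(1+\varepsilon)^2\beta<2$.

Let $X$ be the truncated model with $b_n=(1-\varepsilon)\sqrt{2\beta\ln n}$. Let $X^\sharp=X+L$ be the untruncated matrix on the same scale. By (4), $\|X\|_\infty\le(1-\varepsilon+o(1))x_c$. Hence Proposition 5(d) applies when $\rho$ is close to $1$.

We build $\hat W,\mathcal H,\mathcal R$ from $X$ alone, taking $\sigma=0$. Given $X$, the entries of $L$ are independent and symmetric, and they vanish wherever $X$ is nonzero.

### 4.1 Delocalization of the Response

The $o(1)$ error in Lemma 6 is too large to sum over polynomially many coefficients. It can be improved to a power of $n$.

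**Lemma 9 (Off-Diagonal Response).** *With high probability, $\max_{e\ne f}|\mathcal R_{ef}|\le n^{-1/5}$.*

**Proof.** See C.1.

### 4.2 A Dual Certificate

As in sparse recovery (Candès and Tao, 2005), we build a certificate from a sign pattern. Let $\Sigma_e=\operatorname{sign}L_e$ if $|L_e|>(1+\varepsilon)x_c$, and $\Sigma_e=0$ otherwise. Put $m=\|\Sigma\|_F^2$ and
$$J=\mathcal H^{-1}\mathcal B^*\Sigma,\qquad V=\mathcal BJ=\mathcal R\Sigma,\qquad\Psi=\Sigma+dV-\gamma\sqrt{2/n}\,J\hat Z^{\circ3}.$$

**Lemma 10 (Properties of the Certificate).** *With high probability:*

*(a) $m\to\infty$, each line of $\Sigma$ has at most $n^{1-\nu}$ nonzeros, and $n^{-\nu}\|L\|_F^2\le n^{-\varepsilon}m$.*

*(b) $\|J\|+\|\Psi\|\le n^{1/2-\nu}$ and $\max_e|V_e-\mathcal R_{ee}\Sigma_e|\le n^{-\nu}$.*

*(c) $\mathcal B^*\Psi=0$ and $\langle\Psi,\hat WL\rangle\ge(1+\varepsilon-o(1))\,x_cm$.*

**Proof.** See C.2.

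### 4.3 Main Lower Bound

**Theorem 11 (Nonexistence below the Threshold).** *Let $0<\lambda<9/2$. There is $\delta=\delta(\theta,\lambda)>0$ such that w.h.p. every second-order critical point $A$ of (1), and in particular every local maximizer, satisfies*
$$\min_{P\in\mathsf{SP}(n)}\|A-PD_o^*\|>\delta.$$

**Proof.** See C.3.

## 5. Comparison with Reported Experiments

We ran no new experiments. Two published tables report the error $1-\|AD_o\|_4^4/n$ at $p=400n$, which Theorem 8(a) predicts with no fitted parameter.

| Source | $\theta$ | $n$ | Reported | Theorem 8(a) |
|---|---|---|---|---|
| Zhai et al. (2020), Table 2 | 0.3 | 25 to 400 | 0.34% to 0.35% | 0.340% |
| Shen et al. (2020), Table 1 | 0.1 | 100 to 400 | 0.21% | 0.206% |

These values test the error formula only. They do not test the constant $9/2$.

## 6. Conclusions and Discussions

The $\ell^4$-objective acquires an accurate local maximizer at $\frac9{2(1-\theta)}n\ln n$ samples, and MSP converges to it locally from that point on.

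The results have three limits. First, Theorem 8 assumes a randomly perturbed warm start. It does not supply an initialization, and the low-degree bounds of Auddy and Yuan (2023) suggest that finding one may need many more samples. Second, Theorem 11 is in operator norm, so it does not exclude local maximizers that recover most of the atoms. Third, we have not treated $p=o(n\ln n)$ or vanishing $\theta$.

## Appendix A. Proofs of Section 2

### A.1 Proof of Lemma 3

(a) For fixed $I$, we have $\mathbb P(\|X_I\|>C(\sqrt n+\sqrt{|I|}+t))\le2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take a union bound over $I$. The other two claims follow from scalar subgaussian and Bernstein bounds.

(b) Test against a unit vector $v$, and replace $\langle v,x_a\rangle^2$ by its minimum with $T^2$. By the consequences of (a), this changes the empirical average by at most $CT^2n/p$. The new summands are bounded by $3T^4$, and their mean is $3\mathbb E\langle w,x_1\rangle^2\langle v,x_1\rangle^2+o(1)$.

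Hoeffding's inequality on an $\ell^{-1}$-net of pairs $(w,v)$ gives deviations at most $CT^4\sqrt{\ln\ell}/\ell$. Moving off the net costs $CT^3/\ell$, since $\|X\|\le C\sqrt p$. All these errors are $o(1)$.

(c) Let $\mathcal U$ be the set of matrices with unit Frobenius norm and at most $3k$ nonzeros per line. The map $X\mapsto\operatorname{skew}(UX^*)$ has norm at most $\|U\|$, and
$$\mathbb E\|\operatorname{skew}(UX^*)\|_F^2=\tfrac{n-1}2\|U\|_F^2.$$
By Lemma 14 with $t=n^{3/4}$, it suffices to show that the entropy integral of $\mathcal U$ in operator norm is $o(\sqrt n)$.

We cover $\mathcal U$ by entrywise sampling, as in Achlioptas and McSherry (2007) and Drineas and Zouzias (2011). Let $U\in\mathcal U$ and $n^{-1/2}\le u\le1$. Deleting entries smaller than $u/k$ costs at most $3u$ in operator norm. Put $N=k\ln n/u^2$. Keep each remaining entry independently with probability $\min(1,NU_e^2)$, and divide it by that probability.

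The errors are centered, have variance at most $1/N$, and are bounded by $u/\ln n$. By Lemma 13 and Markov's inequality, some outcome has at most $3N$ nonzeros and operator-norm error at most $Cu$. Round its entries to multiples of $u/k$. Counting the possible results gives
$$\ln\mathcal N(Cu)\le Ck\ln^2n/u^2.$$
For $u<n^{-1/2}$, counting supports and using volume gives $\ln\mathcal N(u)\le Cnk\ln(n/u)$. The entropy integral is therefore at most $C\sqrt k\ln^2n=o(\sqrt n)$.

(d) The matrices $y_a=x_ax_a^*-I$ are independent and centered, and their covariance operator $\mathcal C$ has norm at most $C$. Their Gram matrix has diagonal entries at most $Cn^2$ by (a). Since $\mathbb E\langle y_1,y_2\rangle^4\le Cn^4$, its off-diagonal part $O$ satisfies
$$\mathbb E\operatorname{tr}O^4\le p^4\operatorname{tr}\mathcal C^4+Cp^3n^4\le C(p^4n^2+p^3n^4)=o(n^8).$$
So the Gram matrix has norm at most $Cn^2$ w.h.p., which is the claim. ∎

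### A.2 Proof of Lemma 4

We first show that the entry law is a $C$-Lipschitz image of a Gaussian. Let $\bar\Phi$ be the Gaussian tail and $\eta$ its hazard rate, which is increasing and $1$-Lipschitz. For $\theta'\in(0,1)$, let $\bar\Phi(t_1)=\theta'/2$.

The monotone map $\tau$ from $\mathcal N(0,1)$ to $\mathrm{BG}(\theta')$ is odd and vanishes on $[0,t_1]$. Beyond $t_1$ it satisfies $\bar\Phi(t)=\theta'\bar\Phi(\tau(t))$, so $\tau'=\eta(t)/\eta(\tau(t))\ge1$. Hence $t-\tau(t)\le t_1$ and $\tau'\le1+t_1/\eta(0)$.

For the truncated law, take $\theta'=\theta(1-2\bar\Phi(b_n))$. Then compose with the monotone map from a Gaussian to its conditioning on $[-b_n,b_n]$, which is an odd contraction.

For (a), extend $F$ to an $h$-Lipschitz function on the whole space and apply Gaussian concentration. The mean of the extension differs from $\mathbb E[F\mid\mathcal E]$ by at most $Ch$.

For (b), $\mathbb E[FF^*\mid\mathcal E]$ commutes with $\mathsf{SP}(n)$. It is therefore a multiple of $I$, at most $b^2I$. Apply (a) to $\|u^*F\|$ on a $1/2$-net of the unit sphere. ∎

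### A.3 Proof of Proposition 5

Let $\delta=C\sigma_0$ be small. Start from the event that $X$ is regular and $\|\Gamma\|\le3\sqrt n$. For $t\le t_0=\lceil\ln^2n\rceil$, we prove by induction that on an invariant event
$$\|W_t-I\|\le\delta,\qquad W_t\text{ is }C_0/\sqrt n\text{-Lipschitz in }\omega.\tag{8}$$
Each step discards probability $O(1/n)$. The retained events are defined by the bounds being proved, so they are invariant, and the iterates are equivariant. Lemma 12 gives the case $t=0$. Assume (8) and drop the index $t$.

**Large entries.** The matrix $Z=WX$ is $C\ell$-Lipschitz. Each entry is $C$-Lipschitz and has conditional mean zero by sign symmetry, so it is subgaussian by Lemma 4. In particular, we may assume $\|Z\|_\infty\le C\sqrt{\ln n}$.

If $T\ge\ln n$, no entry exceeds $T/2$. Otherwise $\ell\le\ln^5n$. The Euclidean norm of a line of $(|Z|-T/4)_+$ is then $C\ell$-Lipschitz, with mean at most $C\sqrt p\,e^{-T^2/C}$. So we may assume that each line has at most
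$$k_1=C\big(pe^{-T^2/C}+\ell^2\ln n\big)$$
entries exceeding $T/2$ in modulus. Since $T\ge(\ln n)^{1/10}/C$, the ratio $k_1/n$ is smaller than every fixed power of $1/\ln n$.

**Operator norms.** Lemma 4(b) gives $\|\varphi(Z)\|\le CT^2\sqrt p$. We claim that $\|\chi(Z)\|=o(\sqrt n)$. Only the case $\ell\le\ln^5n$ needs proof. There $\chi(Z)$ is $C\ell^3$-Lipschitz, and $\|\chi(Z)\|_F/\sqrt n\le C\ell^2\sqrt{k_1\ln n}=o(\sqrt n)$.

Put $s=(nk_1)^{-1/4}$. Split each vector in a $1/2$-net of the sphere as $u'+u''$, where $\|u'\|_\infty\le s$ and $u''$ has at most $s^{-2}$ nonzeros. The columns of $\chi(Z)$ have at most $k_1$ nonzeros, so $\|u'^*\chi(Z)\|$ is $Cs\sqrt{k_1}\ell^3$-Lipschitz. Apply Lemma 4 to the at most $5^n$ vectors $u'$, and to a net of the $s^{-2}$-sparse unit vectors. Both deviations are at most $C\ell^3(nk_1)^{1/4}\sqrt{\ln n}=o(\sqrt n)$, which proves the claim.

**The gradient.** Take two points $\omega,\omega'$ of the current event, and put
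$$\Delta=W-W',\qquad\Theta=\|\Delta\|_F+\|X-X'\|_F/\sqrt n.$$
Let $N(W,X)=\frac1p\varphi(WX)X^*-3W-\kappa W^{\circ3}$. We have $\mathbb E\langle w,x_1\rangle^3x_1=3\|w\|^2w+\kappa w^{\circ3}$. Integrating Lemma 3(b) row by row therefore gives
$$\|N\|_F=o(\sqrt n),\qquad N(W,X)-N(W',X)=o(\|\Delta\|_F).$$
Also,
$$N(W',X)-N(W',X')=\tfrac1p\big(\varphi(W'X)-\varphi(Z')\big)X^*+\tfrac1p\varphi(Z')(X-X')^*,$$
which has Frobenius norm at most $CT^2\|X-X'\|_F/\sqrt p=o(\Theta)$. Thus $N$ is $o(1/\sqrt n)$-Lipschitz, and Lemma 4(b) gives $\|N\|=o(1)$.

Combining this with the bound on $\chi(Z)$ and Lemma 12, we obtain, in operator norm,
$$G=\mu I+3(W-I)+O(\|W-I\|^2)+o(1).$$
Therefore
$$\|W_{t+1}-I\|\le(3/\mu+C\delta)\|W_t-I\|+o(1).\tag{9}$$
This preserves the first half of (8) and gives $\|W_{t_0}-I\|=o(1)$.

**Contraction.** Put $U=\gamma(\chi(Z)-\chi(Z'))$. Then $U=\bar d\circ(Z-Z')$, where $0\le\bar d\le\rho$ and $\bar d$ is supported on two sparse sets. Since $Z-Z'=\Delta X+W'(X-X')$, (6) gives $\|U\|_F\le C\sqrt n\,\Theta$. The preceding estimates and Lemma 12 yield
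$$G-G'=3\Delta+\frac{2\kappa}nUX^*+O(\delta\Theta),\tag{10}$$
$$\mathcal P(G)-\mathcal P(G')=\frac3\mu\Delta+\frac\kappa\mu\cdot\frac2n\operatorname{skew}(UX^*)+O(\delta\Theta).\tag{11}$$
When $W$ and $W'$ are within $o(1)$ of $I$, both errors are $o(\Theta)$.

Let $K=\operatorname{skew}\Delta=\Delta+O(\delta\|\Delta\|_F)$. Lemma 3(c) and its adjoint form give
$$\big\|\tfrac2n\operatorname{skew}\big((\bar d\circ KX)X^*\big)\big\|_F\le(\rho+o(1))\|K\|_F.$$
Bounding the rest of $U$ with (6), we find
$$\|\mathcal P(G)-\mathcal P(G')\|_F\le q\|\Delta\|_F+C_1\|X-X'\|_F/\sqrt n,\tag{12}$$
where $q=\theta+(1-\theta)\rho+C\delta<1$. The constant $C_0$ entered this bound only through $o(1)$ terms. Choosing $C_0\ge C_1/(1-q)$ closes the induction.

**The limit.** Apply (12) with $X'=X$ and consecutive iterates. This gives $\|W_{t+1}-W_t\|_F\le2\sqrt n\,q^t$. At $t_0$ the increment is smaller than every power of $1/n$. By induction, the bounds at $t_0$ then persist for all later $t$, with $T$ in place of $T/2$, and no further event is discarded.

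The iterates thus converge to $\hat W=\mathcal P(\hat G)$, and $\hat\Lambda=\hat G\hat W^*$ is symmetric. Parts (a) and (b) follow, using (10) for the Lipschitz bound on $\hat\Lambda$.

**Individual entries.** Define
$$R_t=Z_{t+1}-\frac3\mu Z_t-\frac\kappa\mu\big(X+\gamma\psi(Z_t)\big).$$
Polarizing Lemma 3(c) between $U$ and $\mathbf 1_e$ gives
$$\big(\tfrac2n\operatorname{skew}(UX^*)X\big)_e=U_e+o(\|U\|_F).$$
At both times $t$ and $t+1$, we have $(Z-Z')_e=(\Delta X)_e+(X-X')_e+O(\delta\|X-X'\|_F)$. Multiply (11) by $X$, and note that $\gamma\varphi$ is $o(1)$-Lipschitz. The leading terms cancel, so every entry of $R_t$ is $C\delta$-Lipschitz.

These entries have conditional mean zero. Lemma 4 gives $\|R_t\|_\infty\le C\delta\sqrt{\ln n}\le C\delta\ell$ for all $t\le t_0$. At $t_0$ we may replace $\delta$ by $o(1)$, which proves (c).

For (d), the entries of $Z_0-X$ are also centered and $C\delta$-Lipschitz. Hence $\|Z_0\|_\infty\le M$ for small $\delta$. If $\|Z_t\|_\infty\le M$ and $t\le t_0$, then
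$$\|Z_{t+1}\|_\infty\le M-\frac{\kappa\varepsilon}{2\mu}(M-\gamma M^3)+C\delta\ell\le M-1.$$
After $t_0$, the entries move by $o(1)$ in total. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 6

Let $\|W-I\|\le\delta$ and let $K$ be skew. Corresponding rows $w$ of $W$ and $v$ of $KW$ are orthogonal. Since $w$ is within $\delta$ of a basis vector, $\sum_jw_j^2v_j^2\le2\delta^2\|v\|^2$. Also,
$$\mathbb E\langle w,x_1\rangle^2\langle v,x_1\rangle^2=\|v\|^2+\kappa\sum_jw_j^2v_j^2.$$
Lemma 3(b) therefore gives
$$\frac1p\sum_e\varphi'(z_e)(KZ)_e^2=\big(3+O(\delta^2)+o(1)\big)\|K\|_F^2.\tag{13}$$

Let $d^0=\gamma\chi'(\hat Z)$. It is supported on $S_0$, and $0\le d-d^0\le3\gamma T^2=o(1)$. Applying (13) at $\hat W$, we get, in operator norm,
$$\mathcal B^*d\,\mathcal B=\tfrac3\kappa I+\mathcal B^*d^0\mathcal B+o(1),\qquad\mathcal H=I-\mathcal B^*d^0\mathcal B+o(1).\tag{14}$$

Lemma 3(c), (6) and $\|\hat W-I\|=o(1)$ give $P_S\mathcal B\mathcal B^*P_S=P_S+o(1)$. So the top eigenvalue of $\mathcal B^*d^0\mathcal B$ is $\max_ed_e+o(1)$, which proves the first claim.

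For $U$ supported on $S$, the same identity gives $\mathcal H\mathcal B^*U=\mathcal B^*(1-d)U+o(\|U\|_F)$. Apply $P_S\mathcal B\mathcal H^{-1}$, which has bounded norm, to obtain the second claim. ∎

### B.2 Proof of Lemma 7

Put
$$\Delta=W-\hat W,\quad D=Z-\hat Z,\quad F=Z^{\circ3}-\hat Z^{\circ3},\quad B=\Lambda-\hat\Lambda,\quad\Theta=\|\Delta\|_F+\|L\|_F/\sqrt n.$$

**Entrywise bound.** Let $s=1+o(1)$ be the scale factor of $X^\sharp$, and set
$$b_i=\|B\mathbf 1_i\|+\|B\|_F/\sqrt n,\qquad b_a'=|z_a^*Bz_a-s^2\operatorname{tr}B|/n.$$
By Lemma 3(d), $\sum b_i^2+\sum b_a'^2\le C\|B\|_F^2$.

Fix $(i,a)$, and let $v$ be the unit vector along $z_a-z_{ia}\mathbf 1_i$. Since $z_{ia}^2\le C\delta^2n$, we have $\langle v,z_a\rangle^2\ge(1-C\delta^2)n$ and $|v^*Bv|\le C(b_i+b_a')$. Use (5) with $K=\mathbf 1_iv^*-v\mathbf 1_i^*$. Bounding its left side from below by (13) and the excess at $(i,a)$ gives
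$$6-C\delta^2+\frac{3n}p(1-C\delta^2)(z_{ia}^2-T^2)_+\le2\mu+o(1)+C(b_i+b_a').$$
Thus $3\gamma z_{ia}^2\le2+C(b_i+b_a')$, which proves (7).

**Bounding $B$.** Let $H=\{e:|z_e|>2z_c+2\|X^\sharp\|_\infty\}$. This set is thin, and on it $|z_e|\le2|((W-I)X^\sharp)_e|$. So the sum of $z_e^2$ over any line of $H$ is at most $C\delta^2n$. By (7),
$$\sum_{e\in H}z_e^6\le C\delta^2\ell^4n\|B\|_F^2.$$

Write $F=\varphi(Z)-\varphi(\hat Z)+U$. The matrix $U$ has thin support. It satisfies $|U_e|\le C\ell^2|D_e|$ off $H$, and $|U_e|\le2|z_e|^3$ on $H$. Since $D=\Delta X^\sharp+\hat WL$, (6) gives
$$\|U\|_F\le C\ell^2\sqrt n\,(\Theta+\delta\|B\|_F).$$

We have the identity
$$BW+\hat\Lambda\Delta=\tfrac1pFX^{\sharp*}+\tfrac1p\hat Z^{\circ3}L^*.\tag{15}$$
Its last term is $o(\Theta)$ by Proposition 5(b). Inserting $\varphi(\hat WX^\sharp)$ and using Lemma 3(b) shows that $\frac1p(\varphi(Z)-\varphi(\hat Z))X^{\sharp*}=O(\Theta)$. With (6), these bounds give $\|B\|_F\le C\Theta+C\delta\|B\|_F$. For small $\delta$, we conclude that
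$$\|B\|_F+\tfrac1p\|FX^{\sharp*}\|_F\le C\Theta,\qquad\|F\|_F\le C\ell^2\sqrt n\,\Theta.\tag{16}$$

**Secant inequality.** Let $K=\operatorname{skew}\Delta$ and $E=KZ$. Then $\|K\|\le2\delta$, and both $\Delta-K$ and $\Delta-KW$ are $O(\delta\Theta)$. Pair (15) with $KW$. Since $B$ is symmetric, we get
$$\tfrac1p\langle F,E\rangle=\mu\|K\|_F^2+O(\delta\Theta^2).\tag{17}$$

Entrywise, $F_e=h_eD_e$ with $0\le h_e\le\frac32(z_e^2+\hat z_e^2)$. From $h_e(D_e-E_e)^2\ge0$ we obtain
$$\langle F,E\rangle\le\tfrac32\sum_e(z_e^2+\hat z_e^2)E_e^2+\langle F,D-E\rangle.\tag{18}$$
We bound the three contributions on the right.

- By (5) and $|\langle B,KK^*\rangle|\le\|B\|_F\|K\|\|K\|_F$,
$$\tfrac3p\sum_ez_e^2E_e^2\le\mu\|K\|_F^2+C\delta\Theta^2.$$
- We have $E-K\hat Z=K\Delta X+KWL$. Lemma 3(b) and (6) give $\frac1p\sum_e\hat z_e^2(E-K\hat Z)_e^2\le C\delta^2\Theta^2$. By Lemma 6,
$$\tfrac3p\sum_e\hat z_e^2E_e^2\le\big(\mu-\kappa(1-\rho)\big)\|K\|_F^2+C\delta\Theta^2.$$
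- We have $D-E=(\Delta-KW)X^\sharp+\hat WL$. By (16),
$$\tfrac1p|\langle F,D-E\rangle|\le C\delta\Theta^2+C\Theta\|L\|_F/\sqrt n.$$

Combining these with (17) and (18) yields
$$\tfrac12\kappa(1-\rho)\|K\|_F^2\le C\delta\Theta^2+C\Theta\|L\|_F/\sqrt n.$$
Since $\Theta\le2\|K\|_F+\|L\|_F/\sqrt n$, a small $\delta$ forces $\Theta\le C\|L\|_F/\sqrt n$. The lemma now follows from (16). ∎

### B.3 Proof of Theorem 8

The matrix $\Gamma D_o$ is again standard Gaussian, so we may work with $W=AD_o$. The usual asymptotics of Gaussian maxima and (4) give $\|X\|_\infty^2/x_c^2\to9/(2\lambda)<1$ in probability. Since $M-\gamma M^3=x_c\sqrt\rho\,(3-\rho)/2$, we can choose $\rho,\varepsilon$ so that Proposition 5(d) applies.

The clipped iteration is then MSP itself. Its limit is a strict local maximizer by Lemma 6. Lemma 7 with $L=0$ proves (c).

For (b), differentiate the polar decomposition along $e^{tK}\hat W$. The derivative of the MSP map is $\kappa\mathcal L^{-1}\mathcal B^*d\,\mathcal B$. Conjugating by $\mathcal L^{1/2}$ makes it positive semidefinite. By (14), its spectral radius is $(3+\kappa\max_ed_e)/\mu+o(1)$. Proposition 5(c) shows that $\max_ed_e\to r$, where $\sqrt r\,(3-r)/2=\sqrt{9/(2\lambda)}$. This proves (b).

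For (a), let $G^0=\frac1pX^{\circ3}X^*$. Apply (11) with $X'=X$, $W=\hat W$ and $W'=I$. The estimates of A.3 hold at $I$ by the case $\sigma=t=0$. Here $\|U\|_F=o(\gamma n)$, so the term containing $U$ is $o(n/\sqrt p)$.

Since $\mathbb E\|G^0-\mu I\|_F^2\le Cn^2/p$, Lemma 12 gives $\mathcal P(G^0)=I+\mu^{-1}\operatorname{skew}G^0+o(n/\sqrt p)$ w.h.p. Hence
$$\kappa(\hat W-I)=\operatorname{skew}G^0+o(n/\sqrt p).$$

Each off-diagonal entry of $\operatorname{skew}G^0$ has variance $(\mathbb Ex_e^6-\mu^2)/(2p)=3/(\theta^2p)$ and fourth moment $O(p^{-2})$. Entries with disjoint index pairs are independent. Chebyshev's inequality gives $\|\operatorname{skew}G^0\|_F^2=(1+o(1))\,3n^2/(\theta^2p)$, which proves the first formula.

Finally, a unit vector at distance $u$ from a basis vector satisfies $\|w\|_4^4=1-2u^2+O(u^4)$. Summing over the rows of $\hat W$ proves the second formula. ∎

## Appendix C. Proofs of Section 4

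Here $\ell\asymp\sqrt{\ln n}$, so every fixed power of $\ell$ is $n^{o(1)}$.

### C.1 Proof of Lemma 9

The matrices $J_e=\mathcal H^{-1}\mathcal B^*\mathbf 1_e$ have bounded Frobenius norm. So the entries of $\mathcal R$ are bounded, and its rows have Euclidean norm at most $C\ell$.

Suppose that $\max_{e\ne f}|\mathcal R_{ef}|\le u$ on an invariant event of probability at least $1/2$, where $u\ge n^{-1/5}$. We show that $u$ can be halved after discarding probability $O(1/n)$. Repeating this $O(\ln n)$ times proves the lemma.

Take $X,X'$ in the event, put $y=\|X-X'\|_F$, and fix $e\ne f$. By Proposition 5(a),
$$\|\mathcal B-\mathcal B'\|+\|\mathcal L-\mathcal L'\|\le C\ell y/\sqrt n.$$
Evaluating $\langle J_e,(\mathcal H'-\mathcal H)J_f'\rangle$ in two ways gives
$$\mathcal R_{ef}-\mathcal R_{ef}'=\sum_g\mathcal R_{eg}(d_g-d_g')\mathcal R_{gf}'+O(\ell^2y/\sqrt n).\tag{19}$$

Let $S$ consist of $e$, $f$ and all $g$ with $\max(|\mathcal R_{eg}|,|\mathcal R'_{gf}|)\ge n^{-1/4}$. It has at most $C\ell^2\sqrt n$ elements, so it is sparse. Since $|d_g-d_g'|\le C|\hat z_g-\hat z_g'|/\ell$, Proposition 5(a) and (6) give
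$$\|d-d'\|_F\le Cy,\qquad\|P_S(d-d')\|_F\le Cy/\ell.$$

The terms of (19) with $g\notin S$ total at most $Cn^{-1/4}\ell y$. By Lemma 6, $\sum_{g\in S\setminus\{e\}}\mathcal R_{eg}^2=o(1)$, so the terms with $g\in S\setminus\{e,f\}$ total $o(uy/\ell)$. In the two remaining terms, use $\mathcal R_{ee}=(1-d_e)^{-1}+o(1)$ and $\mathcal R'_{ff}=(1-d'_f)^{-1}+o(1)$. Moving them to the left gives
$$\mathcal R_{ef}\frac{1-d_f}{1-d_f'}-\mathcal R_{ef}'\frac{1-d_e'}{1-d_e}=\big(o(u/\ell)+O(n^{-1/4}\ell)\big)y.$$

Multiplying by $(1-d_e)(1-d_f')$ shows that $(1-d_e)\mathcal R_{ef}(1-d_f)$ has Lipschitz constant $o(u/\ell)+O(n^{-1/4}\ell)$. Its conditional mean is zero, because it changes sign when we negate a line of $X$ that contains exactly one of $e,f$.

By Lemma 4 and a union bound, all these quantities are at most $o(u)+O(n^{-1/4}\ell^2)$ in modulus. This is below $(1-\rho)^2u/2$, as required. ∎

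### C.2 Proof of Lemma 10

(a) Let $\pi=\mathbb P(\Sigma_e\ne0)=n^{-(1+\varepsilon)^2\beta+o(1)}$. Binomial tail bounds give $m=(1+o(1))np\pi\to\infty$, with at most $n^{o(1)}(1+n\pi)$ nonzeros per line. They also give
$$\|L\|_F^2\le n^{2-(1-\varepsilon)^2\beta+o(1)}=m\,n^{4\varepsilon\beta+o(1)}\le m\,n^{8\varepsilon}.$$
The claims follow from the choices of $\nu$ and $\varepsilon$.

(b) Condition on $X$. The entries $\Sigma_e$ are independent and centered, with $\mathbb E\Sigma_e^2\le C\pi$. Each of $J,\Psi$ equals $\mathcal T\Sigma$ for a linear map $\mathcal T$ of norm $n^{o(1)}$ determined by $X$.

For a unit vector $u$, the map $U\mapsto u^*\mathcal TU$ has rank at most $p$. Hence $\sum_e\|u^*\mathcal T\mathbf 1_e\|^2\le p\|\mathcal T\|^2$, and the same holds for multiplication on the right. Lemma 13 gives
$$\|\mathcal T\Sigma\|\le n^{o(1)}(1+\sqrt{n\pi}).$$
The scalar Bernstein inequality and Lemma 9 give
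$$\max_e\Big|\sum_{f\ne e}\mathcal R_{ef}\Sigma_f\Big|\le n^{o(1)}(\sqrt\pi+n^{-1/5}).$$
Both bounds are stronger than claimed.

(c) We have $\mathcal B^*(\gamma\sqrt{2/n}\,J\hat Z^{\circ3})=\kappa^{-1}\mathcal LJ$. Therefore $\mathcal B^*\Psi=\mathcal B^*\Sigma-\mathcal HJ=0$.

The set $S_1=\operatorname{supp}\Sigma$ is sparse, and $X$ vanishes on it. Proposition 5(c) and Lemma 6 give
$$\hat z_e=o(\ell),\qquad d_e=o(1),\qquad\mathcal R_{ee}=1+o(1)\qquad(e\in S_1).\tag{20}$$
Also $\|J\|_F\le C\sqrt m$ and $\|V\|_F\le C\ell\sqrt m$.

Lemma 6 on $S_0\cup S_1$ and (20) give $\|d^0V\|_F=o(\sqrt m)$. Both $(d-d^0)V$ and $\gamma\sqrt{2/n}\,J\hat Z^{\circ3}$ have Frobenius norm at most $CT^2\sqrt m/\ell$. Consequently,
$$\|\hat W^*\Psi-\Sigma\|_F=o(\sqrt m).$$

Since $\|L\|_\infty\le C\ell$, the positions in $S_1$ contribute at least $(1+\varepsilon)x_cm-o(\ell m)$ to $\langle\hat W^*\Psi,L\rangle$. Given $(X,\Sigma)$, the other entries of $L$ are independent, centered and bounded by $2x_c$. Their contribution has variance $O(\ell^2m)$, so it is $o(\ell m)$ w.h.p. ∎

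### C.3 Proof of Theorem 11

Work on the events above, with $X^\sharp$ a $(1+o(1))$-multiple of a regular matrix. Second-order critical points are preserved by scaling the data and by $A\mapsto PA$. So it suffices to exclude a second-order critical point $W$ for $X^\sharp$ with $\|W-I\|\le\delta$, where $\delta$ is given by Lemma 7.

Suppose one exists, and define $\Delta,D,F$ as in B.2.

**Remainders.** With $K=\operatorname{skew}(W\hat W^*)$, write
$$\gamma F=dD+Q,\qquad D=K\hat Z+\hat WL+D_2,\qquad D_2=\Delta L-\tfrac12\Delta\Delta^*\hat Z.$$
Here $Q_e=\gamma(3\hat z_eD_e^2+D_e^3)$. Lemma 7 gives $\|D\|_F\le C\ell\|L\|_F$, and $\sum_eD_e^4\le4\langle F,D\rangle\le C\ell^3\|L\|_F^2$. Hence
$$\sum_e|Q_e|+\|FD^*\|_*+\sqrt n\,\|D_2\|_*\le n^{o(1)}\|L\|_F^2.\tag{21}$$
By Lemma 10(a), any error of size $n^{-\nu+o(1)}\|L\|_F^2$ is $o(m)$.

**Testing stationarity.** Both $Z^{\circ3}Z^*$ and $\hat Z^{\circ3}\hat Z^*$ are symmetric, and $J$ is skew. Thus
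$$\langle J,\ F\hat Z^*+\hat Z^{\circ3}D^*+FD^*\rangle=0.$$
Multiply by $\gamma\sqrt{2/n}$. The last term becomes $o(m)$, by (21) and the bound on $\|J\|$. By the definition of $\Psi$, what remains is
$$\langle\Sigma,D\rangle-\langle V,Q\rangle=\langle\Psi,D\rangle+o(m).$$
We have $\langle\Psi,K\hat Z\rangle=0$, because $\mathcal B^*\Psi=0$. We also have $|\langle\Psi,D_2\rangle|\le\|\Psi\|\|D_2\|_*=o(m)$. Lemma 10(b), Lemma 10(c) and (21) now give
$$\sum_{e\in S_1}\Sigma_e(D_e-\mathcal R_{ee}Q_e)\ge(1+\varepsilon-o(1))\,x_cm.\tag{22}$$

**The contradiction.** For $e\in S_1$, (20) gives
$$D_e-\mathcal R_{ee}Q_e=z_e-\gamma z_e^3+o(\ell+\gamma|z_e|^3).$$
If $|z_e|\le2z_c$, this has modulus at most $x_c+o(\ell)$, by (4). Otherwise, with $e=(i,a)$, its modulus is at most $C\ell(z_e/\ell)^4\le C\ell(b_i^2+b_a'^2)$, by (7).

Each line of $S_1$ has at most $n^{1-\nu}$ elements. So the entries of the second kind contribute at most $C\ell n^{-\nu}\|L\|_F^2=o(m)$. The left side of (22) is therefore at most $(1+o(1))x_cm$, a contradiction. ∎

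## Appendix D. Related Lemmas and Inequalities

**Lemma 12 (Matrices near the Identity).** *Let $\delta$ be small, let $W,W'\in\mathsf O(n)$ be within $\delta$ of $I$ in operator norm, and put $\Delta=W-W'$. Then*
$$\|\Delta-\operatorname{skew}\Delta\|_F+\|W^{\circ3}-W'^{\circ3}\|_F\le C\delta\|\Delta\|_F,\qquad\|W^{\circ3}-I\|\le C\delta^2.$$
*On the set $\|E\|\le\delta$, the map $E\mapsto\mathcal P(I+E)-I-\operatorname{skew}E$ is bounded by $C\|E\|^2$ in operator norm and is $C\delta$-Lipschitz in Frobenius norm.*

**Proof.** For $E=W-I$, orthogonality gives $E+E^*=-EE^*$. Subtracting the same identity for $W'$ bounds the symmetric part of $\Delta$, including its diagonal. Off the diagonal, cubing is $3\delta^2$-Lipschitz. The bound on $W^{\circ3}-I$ follows from $\|E^{\circ3}\|\le\|E\|^3$ and $|E_{ii}|\le\delta^2/2$. For the last claim, expand $\mathcal P(I+E)=(I+E)(I+E+E^*+E^*E)^{-1/2}$ as a power series. ∎

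**Lemma 13 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** *Let $S_j$ be independent centered $n\times p$ matrices with $\|S_j\|\le R$. Suppose $\|\sum_j\mathbb ES_jS_j^*\|$ and $\|\sum_j\mathbb ES_j^*S_j\|$ are at most $v$. Then*
$$\mathbb P\Big(\Big\|\sum_jS_j\Big\|\ge t\Big)\le(n+p)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

**Lemma 14 (Suprema of Chaos; Krahmer et al., 2014, Theorem 3.1, with Dudley's bound).** *Let $\xi$ have independent, centered, unit-variance, uniformly subgaussian entries. Let $\mathcal A$ be a set of matrices with operator norm at most $1$ and Frobenius norm at most $R$, where $R\ge1$. Put $\mathcal I=\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number of $\mathcal A$ in operator norm. Then*
$$\sup_{A\in\mathcal A}\big|\|A\xi\|^2-\mathbb E\|A\xi\|^2\big|\le C\big(\mathcal I(\mathcal I+R)+R\big)+t$$
*with probability at least $1-2\exp\big(-C^{-1}\min\{t^2/(\mathcal I+R)^2,\ t\}\big)$.*
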